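# Selective Removal by Exponential Moments: A Short Proof and a Corrected Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Allouah, Guerraoui and Koyejo on distributional unlearning gives removal and preservation guarantees for a Gaussian refitted after distance-based deletion. We give a short proof based on one observation: in a suitable range, the exponential moments of the surviving samples are no larger than under random deletion. The only outside concentration result we use is Hoeffding's bound for a binomial variable. We obtain the preservation guarantee exactly as stated. We also obtain the removal guarantee exactly as stated, except in a constant-factor window of retained sample sizes, where we multiply its last term by $5/2$. Some change is necessary, because an explicit example in that window violates the original statement.

## 1. Introduction

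Selective removal measures distances from a noisy center. It estimates the mean of a retained distribution $p_2$, deletes the samples of an unwanted distribution $p_1$ that are farthest from this estimate, and refits. The estimation error therefore enters twice: once in the final average, and once in the choice of survivors.

Allouah et al. (2025, Theorem 2; restated in Allouah et al., 2026) analyze this rule through order statistics, a comparison of two empirical distribution functions, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Their comparison loses the second effect of the estimation error (Appendix A). Restoring it by the triangle inequality alone weakens their constants. This leaves a question:

*Is there a direct argument that accounts for the noisy center and keeps the stated constants wherever they can be kept?*

**Contributions.**

- *Short proof:* We prove the selective removal theorem from one elementary lemma and a union bound over four events. No uniform convergence result is needed.
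- *Constants:* The preservation bound is unchanged for all parameters. The removal bound is unchanged outside an explicit window, and inside it only the last coefficient changes.
- *Counterexample:* The original removal bound fails at a point in that window, so the theorem cannot be proved verbatim for all parameters.

## 2. Distributional Unlearning: Definition and Setting

**Definition 1** (Allouah et al., 2025). *A distribution $p$ achieves $(\alpha,\varepsilon)$-distributional unlearning for $(p_1,p_2)$ when*

$$\mathrm{KL}(p_1\|p)\ge\alpha\quad\text{(removal)},\qquad \mathrm{KL}(p_2\|p)\le\varepsilon\quad\text{(preservation)}.$$

Let $p_i=\mathcal N(\mu_i,\sigma^2)$ with $\sigma>0$ known. The data are $n_1\ge1$ samples $x_1,\dots,x_{n_1}$ from $p_1$ and $n_2\ge1$ samples from $p_2$, all independent. Given a deletion budget $0\le f\le n_1$ and $\delta\in(0,1)$, write

$$m=n_1-f,\qquad r=\frac m{n_2},\qquad L=\ln\frac4\delta,\qquad \kappa=\mathrm{KL}(p_1\|p_2)=\frac{(\mu_1-\mu_2)^2}{2\sigma^2}.$$

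With $\Phi$ the standard normal CDF, define for $u\ge0$

$$g(u;\kappa)=\Phi(u-\sqrt{2\kappa})+\Phi(u+\sqrt{2\kappa})-1,$$

and put

$$q=\frac m{n_1}+\sqrt{\frac L{2n_1}},\qquad \Gamma=g^{-1}(q;\kappa)^2 .$$

We assume $q<1$, which the original statement also needs for $\Gamma$ to be defined.

## 3. Algorithm and Guarantees

Proofs appear in Appendix B.

### 3.1. Selective Removal

**Algorithm (Selective Removal; Allouah et al., 2025).**

1. Let $\hat\mu_2$ be the average of the $p_2$ samples.
2. Among the $p_1$ samples, keep the $m$ nearest to $\hat\mu_2$.
3. Return $p=\mathcal N(\hat\mu,\sigma^2)$, where $\hat\mu$ averages these $m$ points together with all the $p_2$ samples.

**Theorem 1** (Selective Removal). *With probability at least $1-\delta$,*

$$\mathrm{KL}(p_1\|p)\ \ge\ \frac\kappa2-\frac{r^2\Gamma}2-c\,\frac L{n_2},\tag{1}$$

$$\mathrm{KL}(p_2\|p)\ \le\ r^2\Gamma+\frac{2L}{n_2},\tag{2}$$

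*where $c=5/2$ if $2<n_2\kappa/L<64$, and $c=1$ otherwise.*

The original theorem is this statement with $c=1$ throughout.

The proof of (2) has two cases. If $\hat\mu_2$ is at least as close to $\mu_1$ as $\mu_2$ is, an interval around $\hat\mu_2$ has at least as much $p_1$-mass as the interval of the same length around $\mu_2$. A binomial count then suffices. Otherwise, $\mu_1$ and $\mu_2$ lie on the same side of $\hat\mu_2$, so the survivors tend to pull the estimate back toward $\mu_2$. An exponential moment makes this precise.

### 3.2. Necessity of a Correction

**Proposition 2** (Counterexample). *Take $p_1=\mathcal N(30,1)$, $p_2=\mathcal N(0,1)$, $n_1=400$, $f=399$, $n_2=4$ and $\delta=4e^{-200}$. Then (1) with $c=1$ fails with probability greater than $\delta$.*

In this example $n_2\kappa/L=9$.

## 4. Conclusion and Discussion

A comparison with random deletion and a binomial count are enough to analyze selective removal. Our result departs from the original statement only in the coefficient $c$. We do not claim that $5/2$ or the endpoints of the window are optimal. The counterexample uses a very small $\delta$, and we leave open whether $c=1$ holds throughout the window for moderate $\delta$.

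## A. Related Work

**Distributional unlearning.** The algorithm, the form of the bounds, and the idea of controlling the survivors by a folded-normal quantile are due to Allouah et al. (2025). Pandey and Kulkarni (2026, Propositions 7 and 15) study the same rule in more general models under a hypothesis-testing criterion. We do not use those propositions and have not compared their proofs or constants with ours. Mohanty et al. (2026) carry the framework to language-model representations.

**The original argument.** In the numbering of Allouah et al. (2025), equation (17) bounds distances from $\mu_2$ by a radius measured from $\hat\mu_2$, and the inequality in (20) is reversed. The resulting Lemma 5 is false. Indeed, for $m=1$, fixed $n_2$ and $n_1\to\infty$, the survivor tends to $\hat\mu_2$, while the claimed bound on its distance from $\mu_2$ tends to zero. Separately, the removal step drops a factor of two when squaring (31). Our proof uses none of these steps.

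**Trimming and truncation.** Our ingredients are classical.

- Binomial counts for sample quantiles are standard in the analysis of trimmed means (Lugosi & Mendelson, 2019).
- So is conditioning to make the survivors independent truncated variables (Oliveira et al., 2025).
- Exponential moments of truncated Gaussians are studied by Barreto et al. (2024).
- Fact (G1) below is the simplest case of Anderson's (1955) inequality.
- The case $\lambda=-2d$ of Lemma 3 reflects the fact that a likelihood ratio has mean one, as in fluctuation theorems (see Merhav & Kafri, 2010).

## B. Proofs

Let $\xi\sim\mathcal N(0,1)$, with density $\varphi$, and let $t\ge0$. We use three standard facts.

- **(G1)** $\mathbb P(|\xi+a|\le t)$ is nonincreasing in $|a|$. It is even in $a$, and for $a\ge0$ its derivative is $\varphi(t+a)-\varphi(t-a)\le0$.
- **(G2)** $\mathbb P(|\xi|>t)\le e^{-t^2/2}$. To see this, integrate $\varphi(t+s)\le e^{-t^2/2}\varphi(s)$ over $s\ge0$.
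- **(H)** If $B\sim\mathrm{Bin}(n,\theta)$, then $\mathbb P(B\le n(\theta-t))\le e^{-2nt^2}$ (Hoeffding, 1963).

### B.1. Comparison with Random Removal

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be i.i.d. $\mathcal N(d,1)$, and let $T$ be the sum of the $m$ that are smallest in absolute value. If $|d+\lambda|\ge|d|$, then*

$$\mathbb E\,e^{\lambda T}\le e^{m(\lambda d+\lambda^2/2)}.$$

*Proof.* Put $M=e^{\lambda d+\lambda^2/2}$. Completing the square and applying (G1) gives, for $t\in[0,\infty]$,

$$\mathbb E\big[e^{\lambda Y_1}\mathbf 1\{|Y_1|<t\}\big]=M\,\mathbb P(|Y_1+\lambda|<t)\le M\,\mathbb P(|Y_1|<t).$$

Almost surely, a given set $S$ of $m$ indices is selected exactly when $|Y_i|<t$ for all $i\in S$, where $t=\min_{j\notin S}|Y_j|$ and $\min\emptyset=\infty$. Condition on $(Y_j)_{j\notin S}$ and apply the inequality to the $m$ independent factors. This gives

$$\mathbb E\big[e^{\lambda T}\mathbf 1\{S\text{ is selected}\}\big]\le M^m\,\mathbb P(S\text{ is selected}).$$

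Sum over $S$. $\square$

### B.2. Selective Removal

*Proof of Theorem 1.* After translating, rescaling and reflecting, assume that $\sigma=1$, $\mu_2=0$ and $\mu_1=\Delta:=\sqrt{2\kappa}$. Set

$$Z=\hat\mu_2,\qquad N=m+n_2,\qquad w=\frac mN=(1-w)r,\qquad u=\sqrt\Gamma,\qquad z=\sqrt{\frac{2L}{n_2}}.$$

Let $T$ be the sum of $x_i-Z$ over the $m$ survivors, and let $V=T/N$. Then

$$\hat\mu=Z+V,\qquad \mathrm{KL}(p_2\|p)=\tfrac12\hat\mu^2,\qquad \mathrm{KL}(p_1\|p)=\tfrac12(\Delta-\hat\mu)^2.$$

Conditionally on $Z$, Lemma 3 applies to $T$ with $d=\Delta-Z$.

**Four events.** Each statement below fails with probability at most $e^{-L}=\delta/4$.

**(a)** *$|Z|\le z$.*

This is (G2), since $Z\sim\mathcal N(0,1/n_2)$.

**(b)** *$|V|\le wu$ if $Z\in[0,2\Delta]$, and $|V|\le w(u+|Z|)$ otherwise.*

Condition on $Z$. Let $a=Z$ in the first case and $a=0$ in the second, so that $|\Delta-a|\le\Delta$. By (G1), the interval $[a-u,a+u]$ has $p_1$-mass at least $p_1([-u,u])=g(u;\kappa)=q$. By (H), it contains at least $m$ of the $x_i$, except with probability at most $e^{-L}$. When it does, the $m$ samples nearest to $Z$ all lie within $u+|Z-a|$ of $Z$.

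**(c)** *$2(Z-\Delta)T\le L$.*

Lemma 3 with $\lambda=-2d$ gives $\mathbb E\,e^{2(Z-\Delta)T}\le1$. Apply Markov's inequality.

**(d)** *If $Z\le\Delta$, then $\hat\mu\le w\Delta+z$.*

We have $N(\hat\mu-w\Delta)=n_2Z+(T-md)$. When $d\ge0$, Lemma 3 applies with $\lambda=z$, so

$$\mathbb E\big[e^{zN(\hat\mu-w\Delta)}\mathbf 1\{Z\le\Delta\}\big]\le e^{mz^2/2}\,\mathbb E\,e^{zn_2Z}=e^{Nz^2/2}.$$

Markov's inequality bounds the failure probability by $e^{-Nz^2/2}\le e^{-L}$.

All four statements thus hold with probability at least $1-\delta$. We assume them from now on.

**Preservation bound.** Inequality (2) says that $\hat\mu^2\le2r^2u^2+2z^2$. If $Z\in[0,2\Delta]$, this follows from $|\hat\mu|\le z+wu\le z+ru$.

Otherwise $0<Z/(Z-\Delta)<2$, so (c) gives

$$2ZV\le \frac{2L}N=(1-w)z^2.$$

By (a), (b) and convexity,

$$V^2\le\big((1-w)ru+wz\big)^2\le(1-w)r^2u^2+wz^2.$$

Adding these two bounds to $Z^2\le z^2$ gives $\hat\mu^2\le r^2u^2+2z^2$, which proves (2).

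**Removal bound.** With $A=|\Delta-\hat\mu|$, inequality (1) says that

$$\Delta^2\le2\,(A^2+r^2u^2+cz^2).\tag{3}$$

Note that $\Delta^2/z^2=n_2\kappa/L$. If this ratio is at most $2$, then (3) is immediate with $c=1$.

Otherwise $Z\le z<\Delta$. By (b), $\hat\mu\le z+wu$; for negative $Z$ this uses $Z+w|Z|\le0$. Together with (d), we get

$$\Delta-A\le\hat\mu\le z+w\min\{u,\Delta\}.$$

Since $w=r/(1+r)$, the inequality $(1-3r)^2\ge0$ is equivalent to $16w\le1+9r$. Hence $16w\min\{u,\Delta\}\le\Delta+9ru$, and so

$$15\Delta\le16A+9ru+16z.\tag{4}$$

By Cauchy–Schwarz,

$$225\Delta^2\le\big(256+81+\tfrac25\cdot256\big)\big(A^2+r^2u^2+\tfrac52z^2\big).$$

The first factor is less than $450$, which proves (3) with $c=5/2$.

If $\Delta^2/z^2\ge64$, then $16z\le2\Delta$, and (4) gives $13\Delta\le16A+9ru$. Therefore $169\Delta^2\le337(A^2+r^2u^2)$, which proves (3) with $c=1$. $\square$

### B.3. Counterexample

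*Proof of Proposition 2.* Here $m=1$, $r=1/4$, $L=200$, $\kappa=450$ and $q=0.5025$. Since $g(31;450)\ge\mathbb P(|\xi|\le1)>q$, we have $\Gamma\le31^2$. The right side of (1) with $c=1$ is therefore at least

$$225-\frac{961}{32}-50>144.9.$$

Consider the event that $\hat\mu_2\in[9.75,9.8]$ and every $x_i$ lies in $[26,34]$. On this event, writing $x$ for the survivor, $\hat\mu=(x+4\hat\mu_2)/5\in[13,15]$. Thus $\mathrm{KL}(p_1\|p)\le17^2/2=144.5$, and the bound fails.

The density of $\hat\mu_2$ at $t$ is $\sqrt{2/\pi}\,e^{-2t^2}$. By independence, (G2) and a union bound, the event has probability at least

$$0.05\sqrt{2/\pi}\;e^{-192.08}\,\big(1-400e^{-8}\big)>0.03\,e^{-192.08}>4e^{-200}=\delta.\qquad\square$$
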